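# The Exact Cost of Local Quadratic Diversity: Optimal Randomized Response for Non-Uniform Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local $l$-diversity hides a respondent's category among $l$ categories, but these need not be equally plausible to an intruder who knows the population. We require instead that every possible response leave the intruder's posterior with quadratic diversity at least $h$. This covers the effective number of categories (Simpson's index) and the posterior variance of any vector of category scores. For every population with positive category probabilities and diversity $H>h>0$, we find the exact cost of the requirement. The least mean squared error of an unbiased estimator of the mean score, over all local protocols with $n$ respondents, is $H^2/\{n(H-h)\}$. The same constant is locally asymptotically minimax among all estimators. It does not decrease if diversity is required only on average. The key result is that the full Fisher information matrix of the design that exposes a random fraction of the respondents can be matched by a design that leaves every respondent the same diversity. For Simpson's index we give an explicit optimal design, in which the response is a ranking of the categories. For a fixed number of categories, a two-stage survey attains the optimal constant asymptotically without knowing the population, and meets the requirement with probability tending to one.

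**Key words and Phrases:** Attribute disclosure; efficiency balance; Fisher information; $l$-diversity; quadratic entropy; randomized response.

## 1. Introduction

Let $X$ be a survey variable with categories $c_1,\ldots,c_k$ and unknown probability vector $\pi$. A randomized response (RR) design is a matrix of probabilities $p_{zi}=P(Z=z\mid X=c_i)$, and only $Z$ is reported. The basic design question is how accurately one can learn about $\pi$ while every respondent keeps a stated amount of protection.

Nayak and Zhai (2019) examined this question from three sides. They showed that local differential privacy (LDP) is expensive when $k$ is large. They showed that an average security criterion favors a design that exposes some respondents completely. They then proposed local $l$-diversity, in which the true category is reported together with $l-1$ others chosen at random. They proved that their estimator is minimax among linear unbiased estimators for that design.

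Two issues remain. First, the $l$ reported categories are equally plausible only under a flat prior. A set containing one common category and several rare ones may nearly disclose the answer. Second, optimality of an estimator for one design does not tell us what the protection itself must cost.

We resolve both issues when diversity is measured by a quadratic index. The simplest case is as follows. Call $1/\|q\|^2$ the effective number of categories of a probability vector $q$. Suppose that an intruder who knows $\pi$ must be left with at least $l$ effective categories after every possible response. If $\pi$ is positive and $1<l<1/\|\pi\|^2$, the least mean squared error at $\pi$ of an unbiased estimator of the probability vector is

$$
\frac1n\,\frac{(1-\|\pi\|^2)^2}{1/l-\|\pi\|^2}. \tag{1.1}
$$

The minimum is over all local protocols, including those that question respondents repeatedly. An optimal design has the same relative efficiency for every linear function of $\pi$.

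The lower bound in (1.1) follows from an information inequality. Our main contribution is its attainment when the population has no symmetry. This calls for a random posterior with a prescribed mean and a prescribed covariance matrix, all of whose values lie on one level set of the diversity index. We prove that such a posterior always exists.

Section 2 defines the criterion and reviews earlier work. Section 3 gives the lower bound. Section 4 presents the optimal designs, treats unknown populations and makes comparisons with other criteria. Section 5 discusses the scope of the results. Proofs are in the appendix.

## 2. A Brief Review of Diversity Criteria and Optimal Designs

### 2.1. Quadratic Diversity

Assign a score $s_i\in\mathbb R^d$ to each category $c_i$. For a probability vector $q$, put

$$
\mu(q)=\sum_i q_is_i,\qquad
H(q)=\sum_iq_i\|s_i-\mu(q)\|^2=\sum_{i<j}q_iq_j\|s_i-s_j\|^2 .
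$$

This is the quadratic entropy of Rao (1982). It is the smallest mean squared error with which an intruder holding the belief $q$ can predict the score. Conditional variance was used as a measure of RR protection by Anderson (1977).

Let $\delta_i$ be the $i$th unit vector of $\mathbb R^k$. In the *nominal case* we take $s_i=\delta_i$, so that $\mu(q)=q$ and $H(q)=1-\|q\|^2$. Then $H(q)\ge1-1/l$ means that $q$ has at least $l$ effective categories. Since Shannon entropy is at least $-\log\|q\|^2$, this implies the entropy $l$-diversity of Machanavajjhala et al. (2007). Other scores give less credit for uncertainty among similar categories, a concern raised by Li et al. (2007).

Let $X_1,\ldots,X_n$ be a random sample from $\pi$. A *local protocol* produces a transcript $T$, with finitely many possible values, such that

$$
P(T=t\mid X_1=c_{i_1},\ldots,X_n=c_{i_n})=\prod_{j=1}^n f_j(t,i_j) \tag{2.1}
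$$

for some nonnegative functions $f_j$. This holds whenever each respondent's messages depend only on that respondent's value, private randomization and earlier messages. It therefore allows adaptive designs and repeated questioning. By (2.1), the $X_j$ are conditionally independent given $T$. Let $Q_j$ denote the posterior probability vector of $X_j$ given $T$, computed under $\pi$.

**Definition 2.1.** *A local protocol is $h$-diverse at $\pi$ if $H(Q_j)\ge h$ for every $j$ and every possible transcript. It is $h$-diverse on average at $\pi$ if $n^{-1}\sum_jE_\pi H(Q_j)\ge h$.*

The guarantee is stable under changes of prior. Suppose that $\tilde q_i\propto q_ir_i$ with $r_i>0$, and let $\lambda=\max r_i/\min r_i$. Then $\tilde q\ge q/\lambda$. Since $H(q)=\min_v\sum_i q_i\|s_i-v\|^2$, it follows that

$$
H(\tilde q)\ge H(q)/\lambda . \tag{2.2}
$$

### 2.2. Earlier Optimality Results

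Exact constants for distribution estimation under LDP were obtained by Ye and Barg (2017); see also Chai and Nayak (2019) and Pan (2026). Nam et al. (2023), Yoon et al. (2025) and Shvets (2026) give exact results under other local constraints. These results concern the worst population and make essential use of symmetry. Steinberger (2024) studies efficiency at each value of a scalar parameter under LDP, using a two-stage procedure of the kind adopted below.

Among criteria that depend on a prior, Asoodeh et al. (2019) study guessing probability and minimum mean squared error, averaged over responses. Grosse et al. (2023) study pointwise maximal leakage, which constrains every response, for utilities such as mutual information. Wang and Ding (2021) develop inference from set-valued responses.

We know of no earlier closed form for the optimal risk of estimating a whole probability vector that holds for every $k$, every positive population and every feasible level of a guarantee on each response.

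## 3. The Cost of Diversity

Throughout, $\alpha$ is a probability vector with positive entries and $0<h<H(\alpha)$. Define

$$
\rho=1-\frac{h}{H(\alpha)},\qquad
R(\alpha,h)=\frac{H(\alpha)}{\rho}=\frac{H(\alpha)^2}{H(\alpha)-h}. \tag{3.1}
$$

An estimator of $\mu(\pi)$ is called unbiased if it is unbiased for every $\pi$.

**Theorem 3.1.** *(a) If a local protocol is $h$-diverse on average at $\alpha$, every unbiased estimator satisfies*

$$
nE_\alpha\|\hat\mu-\mu(\alpha)\|^2\ge R(\alpha,h).
$$

*(b) Let $U$ be a neighborhood of $\alpha$. Suppose that a sequence of local protocols is $h_n$-diverse on average at every $\pi\in U$, where $h_n\to h$. Then all estimators satisfy*

$$
\liminf_{n\to\infty}\ \sup_{\pi\in U}\ nE_\pi\|\hat\mu_n-\mu(\pi)\|^2\ge R(\alpha,h).
$$

For the average criterion the bound is easy to attain. The *erasure design* reveals $X$ with probability $\rho$ and otherwise reveals nothing. It is $h$-diverse on average, and the estimator (4.3) below has normalized risk $R(\alpha,h)$ at $\alpha$. This is the design that Nayak and Zhai rejected, because a fraction $\rho$ of the respondents get no protection.

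One might expect that protecting those respondents would cost additional accuracy. The next section shows that it does not.

## 4. An Optimal Locally Diverse Method

### 4.1. The Randomization Mechanism

We specify a design through the distribution of its posterior $Q$ under the prior $\alpha$, as in Kamenica and Gentzkow (2011). If $Q$ takes the values $q^z$ with probabilities $w_z$ and $EQ=\alpha$, then

$$
p_{zi}=w_zq_i^z/\alpha_i \tag{4.1}
$$

is a design whose posterior after the response $z$ is $q^z$.

**Definition 4.1.** *A design is $\rho$-balanced at $\alpha$ if its posterior satisfies*

$$
E(Q_aQ_b)=(1-\rho)\alpha_a\alpha_b\qquad\text{for all categories }a\ne b. \tag{4.2}
$$

Here subscripts on the single posterior $Q$ denote coordinates. Put $\Sigma_\alpha=\operatorname{diag}(\alpha)-\alpha\alpha'$. Because the coordinates of $Q$ sum to one, (4.2) is equivalent to $\operatorname{Cov}(Q)=\rho\Sigma_\alpha$.

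If a submodel through $\alpha$ has likelihood score $f_i$ at $X=c_i$, the likelihood score of the response is $f'Q$. Thus balance says that the Fisher information matrix at $\alpha$ is exactly $\rho$ times that of direct questioning. It is the analogue of efficiency balance for block designs (Caliński, 1971). The erasure design is $\rho$-balanced.

The following theorem is our main result.

**Theorem 4.1.** *For any scores, any positive $\alpha$ with $H(\alpha)>0$ and any $0<\rho<1$, there is a design that is $\rho$-balanced at $\alpha$ and satisfies*

$$
H(Q)=(1-\rho)H(\alpha)\quad\text{for every response.}
$$

*It can be chosen to have at most $k(k+1)/2-1$ responses.*

The proof rests on a way of splitting a posterior $q$ that preserves the expectations of both $q$ and the ratios $q_aq_b/H(q)$. The theorem extends to quantitative variables.

**Corollary 4.1.** *Let $X$ be a bounded, nonconstant random vector and let $0<\rho<1$. There is a randomized response $Z$, with values in a compact metric space, such that*

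$$
\operatorname{tr}\operatorname{Cov}(X\mid Z)=(1-\rho)\operatorname{tr}\operatorname{Cov}(X)\quad\text{almost surely}
$$

*and $\operatorname{Var}\{E(f(X)\mid Z)\}=\rho\operatorname{Var}f(X)$ for every square integrable $f(X)$.*

In the nominal case there is an explicit design with a stronger property: all of its posteriors are rearrangements of one vector. Every symmetric measure of protection is then the same for all responses. Let $S_r$ be the $r$th elementary symmetric polynomial, with $S_0=1$.

**Theorem 4.2.** *Let $\alpha$ be positive and let $0<\rho<1$. The roots $y_1,\ldots,y_k$ of*

$$
\sum_{r=0}^k(-1)^r(1-\rho)^{r(r-1)/2}S_r(\alpha)\,x^{k-r}
$$

*form a probability vector $y$. There is a design, $\rho$-balanced at $\alpha$, all of whose posteriors are permutations of $y$. It satisfies $1-\|Q\|^2=(1-\rho)(1-\|\alpha\|^2)$ for every response. Moreover, with $b=\rho+(1-\rho)\alpha_{\max}$,*

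$$
\max_i y_i\le\min\{1,\,-e\log(1-b)\}\le4b .
$$

*Any design with $\operatorname{Cov}(Q)\succeq\rho\Sigma_\alpha$ has some posterior probability at least $b$.*

A response in this design is a ranking of the categories. The design therefore also keeps the largest posterior probability within a factor of four of the smallest value compatible with its Fisher information.

Several ingredients of this construction have precedents. Reality of the roots is a classical fact about Laguerre's multiplier sequences. The random ranking is a version, without the Brownian part, of the Heckman–Opdam process (Schapira, 2007). Beliefs that jump along level sets of an uncertainty measure appear in Chen and Zhong (2025). The bound on the largest root uses a barrier argument in the style of Batson et al. (2012).

### 4.2. Statistical Estimation

Apply a design that is $\rho$-balanced at $\alpha$ independently to all respondents. Let $\bar Q$ be the average of the vectors $q^z$ attached to their responses, and put

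$$
\hat\pi=\alpha+\frac{\bar Q-\alpha}{\rho},\qquad \hat\mu=\sum_i\hat\pi_is_i . \tag{4.3}
$$

**Theorem 4.3.** *Let $\alpha$ be positive, let $0<h<H(\alpha)$, and define $\rho$ by (3.1). Use any $\rho$-balanced design with $H(Q)=h$ for every response.*

*(a) The estimator $\hat\pi$ is unbiased, and $\operatorname{Cov}_\alpha(\hat\pi)=\Sigma_\alpha/(n\rho)$. For every $\pi$,*

$$
nE_\pi\|\hat\mu-\mu(\pi)\|^2=\frac{H(\pi)}\rho+\frac{1-\rho}{\rho}\,\|\mu(\pi)-\mu(\alpha)\|^2 . \tag{4.4}
$$

*(b) For every $n$, the minimum of $nE_\alpha\|\hat\mu-\mu(\alpha)\|^2$ over all local protocols that are $h$-diverse at $\alpha$ and all unbiased estimators is $R(\alpha,h)$.*

*(c) Let $U_r$ be the set of probability vectors within distance $r$ of $\alpha$. Let $R_n(r)$ be the infimum of $\sup_{\pi\in U_r}nE_\pi\|\hat\mu-\mu(\pi)\|^2$ over all estimators and all local protocols that are $h$-diverse throughout $U_r$. Then*

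$$
\lim_{r\downarrow0}\liminf_{n\to\infty}R_n(r)=\lim_{r\downarrow0}\limsup_{n\to\infty}R_n(r)=R(\alpha,h).
$$

*Parts (b) and (c) are unchanged if diversity is required only on average.*

The nominal case of (b), with $h=1-1/l$, is (1.1). For uniform $\alpha$ and integer $l$, the design of Nayak and Zhai is balanced with $\rho=(k-l)/\{l(k-1)\}$, and (4.4) reduces to their risk formula. Their procedure is thus optimal at the uniform population among all local protocols with the same protection and all unbiased estimators.

For other populations the gain can be substantial. Take their example $\alpha=(.4,.2,.2,.1,.1)$ and require two effective categories. Random sets of size two fail, since they can leave the posterior $(.8,.2)$. Sets of size three meet the requirement, and their estimator then has normalized risk $4.74$. The optimum is $.74^2/.24\approx2.28$.

The optimal design depends on the population, but a small pilot sample is enough to choose it.

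**Theorem 4.4.** *Fix the scores and $h>0$. There is a sequence of two-stage local protocols and estimators, not depending on $\pi$, with the following properties. Each respondent answers once. Uniformly on compact subsets of $\{\pi:\min_i\pi_i>0,\ H(\pi)>h\}$, for all large $n$,*

$$
P_\pi\Big\{\min_{j\le n}H(Q_j)<h\Big\}\le e^{-\sqrt n},\qquad
nE_\pi\|\hat\mu-\mu(\pi)\|^2\le R(\pi,h)+o(1).
$$

The posteriors here are those of an intruder who knows the true $\pi$ and sees the entire transcript. Theorem 3.1(b) applies to protocols with this guarantee, so the constant is optimal in the local minimax sense at every such $\pi$.

### 4.3. Comparison with Other Criteria

We now restrict attention to the nominal case. Nayak and Zhai compare designs by the probability that an intruder guesses the true category. Under the prior $\alpha$ this probability is $E\max_iQ_i$. We can determine exactly when bounding it costs no more than (1.1).

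**Theorem 4.5.** *Let $\alpha$ be positive and let $1<l<1/\|\alpha\|^2$. Apply a design with $E\max_iQ_i\le1/l$ independently to all respondents. Every unbiased estimator satisfies*

$$
nE_\alpha\|\hat\pi-\alpha\|^2\ge\frac{(1-\|\alpha\|^2)^2}{1/l-\|\alpha\|^2}.
$$

*Some such design and estimator attain equality if and only if*

$$
(l-1)(\alpha_{\max}-\alpha_{\min})\le1-l\|\alpha\|^2. \tag{4.5}
$$

*Every design attaining equality is balanced, and each of its posteriors is uniform on its support.*

Condition (4.5) holds for uniform $\alpha$, and whenever $\alpha_{\max}\le1/(2l-1)$.

These results explain the numerical comparison with LDP made by Nayak and Zhai. Under a uniform prior, both their design and the minimax LDP subset design are balanced and have constant $\|Q\|^2$, by symmetry. At equal risk they must therefore leave the same effective number of categories.

For example, with $k=20$, the LDP design matched to $l=5$ gives one category posterior probability $.4275$. Its squared posterior norm is $.4275^2+.5725^2/19\approx.200$, so it also leaves five effective categories. The advantage of the set-valued design lies in its flat posteriors. By Theorem 4.5, no design with an unbiased estimator of the same risk has a smaller guessing probability.

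## 5. Discussion

For quadratic diversity, an average guarantee can be replaced by a guarantee on every response with no increase in the optimal risk. Retaining a fraction $1-\rho$ of the population's diversity costs exactly a factor $1/\rho$ in variance, whatever the number of categories, their probabilities or their scores.

The results have the following limits.

- The exact optimum concerns the loss built from the same scores as the diversity index. All other linear parameters are estimated with efficiency $\rho$, but a design devoted to one of them may do better for it.
- Protection is relative to a prior. Inequality (2.2) covers nearby priors, but not arbitrary side information.
- Theorem 4.4 is asymptotic with $k$ fixed, and its guarantee holds with high probability.
- For general scores, Theorem 4.1 is an existence result.

We have not determined the exact cost of bounding the guessing probability when (4.5) fails, or of bounding every posterior probability in a non-uniform population.

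## 6. Appendix

### A. Proof of Theorem 3.1

For $\theta\in\mathbb R^d$, let $\pi_\theta(i)\propto\alpha_i\exp(\theta's_i)$. Write $\mu_\theta=\mu(\pi_\theta)$ and $H_\theta=H(\pi_\theta)$. The Jacobian of $\mu_\theta$ is the covariance matrix of the score vector, so $\operatorname{div}\mu_\theta=H_\theta$.

Let $p_\theta(t)$ be the probability of the transcript $t$. Its support does not depend on $\theta$. By (2.1),

$$
L_\theta:=\nabla_\theta\log p_\theta(T)=\sum_{j=1}^n\{\mu(Q_j)-\mu_\theta\},
$$

where the posteriors are computed under $\pi_\theta$. Write $s(X)=s_i$ when $X=c_i$. For $j\ne j'$, conditional independence given $T$ yields

$$
E\{\mu(Q_j)-\mu_\theta\}'\{\mu(Q_{j'})-\mu_\theta\}
=E\{s(X_j)-\mu_\theta\}'\{s(X_{j'})-\mu_\theta\}=0 .
$$

The law of total variance now gives

$$
E_\theta\|L_\theta\|^2=\sum_{j=1}^n\{H_\theta-E_\theta H(Q_j)\}. \tag{6.1}
$$

(a) Taking the divergence of $E_\theta\hat\mu=\mu_\theta$ at $\theta=0$ gives $E_\alpha\{\hat\mu-\mu(\alpha)\}'L_0=H(\alpha)$. By the Cauchy–Schwarz inequality and (6.1),

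$$
H(\alpha)^2\le E_\alpha\|\hat\mu-\mu(\alpha)\|^2\cdot n\{H(\alpha)-h\}. \tag{6.2}
$$

(b) We use the van Trees argument (Gill and Levit, 1995), which Barnes et al. (2020) applied to interactive protocols. Let $w$ be a smooth, compactly supported density on $\mathbb R^d$ with $J=\int\|\nabla w\|^2/w<\infty$. Take its support so close to zero that $\pi_\theta\in U$ and $H_\theta>h$ there. Put $\bar H=\int H_\theta w(\theta)\,d\theta$. Integration by parts gives

$$
\sum_t\int\{\hat\mu_n(t)-\mu_\theta\}'\,\nabla_\theta\{w(\theta)p_\theta(t)\}\,d\theta=\bar H .
$$

Since $E_\theta L_\theta=0$, the Cauchy–Schwarz inequality and (6.1) imply

$$
\int E_\theta\|\hat\mu_n-\mu_\theta\|^2w(\theta)\,d\theta\ge\frac{\bar H^2}{n(\bar H-h_n)+J}.
$$

Multiply by $n$, let $n\to\infty$, and then shrink the support of $w$ to zero. ∎

### B. Proofs of Theorem 4.1 and Corollary 4.1

For $H(q)>0$, let $\Phi(q)$ be the vector with coordinates $\Phi_{ab}(q)=q_aq_b/H(q)$, $a<b$.

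**Lemma 6.1.** *Suppose that $H(q)>0$ and that $\nu_i=\|s_i-\mu(q)\|^2/H(q)$ is positive for all $i$. For $0<\tau<\min_i\nu_i$, let $\tilde Q$ take the value*

$$
q^{(i)}=q+\frac{\tau}{\nu_i}(\delta_i-q)
$$

*with probability $q_i\nu_i$. Then $E\tilde Q=q$ and $E\Phi(\tilde Q)=\Phi(q)$.*

*Proof.* The probabilities sum to one by the definition of $H$. Also

$$
E\tilde Q=q+\tau\sum_iq_i(\delta_i-q)=q.
$$

Put $t_i=\tau/\nu_i$. The variance formula for a mixture gives

$$
H(q^{(i)})=(1-t_i)H(q)+t_i(1-t_i)\|s_i-\mu(q)\|^2=(1-t_i)(1+\tau)H(q).
$$

Hence, for $a<b$,

$$
\Phi_{ab}(q^{(i)})=\frac{(1-t_i)q_aq_b+t_i\,(1_{\{i=a\}}q_b+1_{\{i=b\}}q_a)}{(1+\tau)H(q)} .
$$

The denominator does not depend on $i$. As $q_i\nu_it_i=\tau q_i$, the numerator has mean

$$
(1-\tau)q_aq_b+2\tau q_aq_b=(1+\tau)q_aq_b .
$$

This proves the lemma. ∎

*Proof of Theorem 4.1.* First suppose that the scores are affinely independent. Put $h=(1-\rho)H(\alpha)>0$, and let $K$ be the compact set of probability vectors with $H(q)\ge h$. Consider all finitely supported random vectors $Q$ in $K$ such that

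$$
EQ=\alpha,\qquad E\Phi(Q)=\Phi(\alpha). \tag{6.3}
$$

The constant vector $\alpha$ is one of them. The convex hull of $\{(q,\Phi(q),\|q\|^2):q\in K\}$ is compact, so some such $Q$ maximizes $E\|Q\|^2$.

Suppose that this $Q$ has an atom $q$ with $H(q)>h$. Then $q$ is not a unit vector, and affine independence gives $\mu(q)\ne s_i$ for every $i$. For small $\tau$, all the points $q^{(i)}$ of Lemma 6.1 lie in $K$. Splitting the atom as in that lemma preserves (6.3). It strictly increases $E\|Q\|^2$, since $\tilde Q$ has mean $q$ and differs from $q$. This contradicts maximality.

Therefore $H(Q)=h$ at every atom. By (6.3), for $a\ne b$,

$$
E(Q_aQ_b)=h\,\frac{\alpha_a\alpha_b}{H(\alpha)}=(1-\rho)\alpha_a\alpha_b .
$$

The points $(q,\Phi(q))$ satisfy $\sum_i q_i=1$ and $\sum_{a<b}\|s_a-s_b\|^2\Phi_{ab}(q)=1$. They thus lie in an affine space of dimension $k(k+1)/2-2$. By Carathéodory's theorem, $k(k+1)/2-1$ of the atoms suffice for (6.3).

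For arbitrary scores, apply this result to the affinely independent scores $(s_i,\varepsilon\delta_i)$. Their index is $H(q)+\varepsilon^2(1-\|q\|^2)$, which tends to $H$ uniformly as $\varepsilon\to0$. The number of atoms is bounded, so the atoms and their probabilities converge along a subsequence. All the required identities pass to the limit. Finally, (4.1) gives the design. ∎

*Proof of Corollary 4.1.* Let $\alpha$ be the law of $X$, with compact support $C$. For a probability measure $q$ on $C$, let $H(q)$ be the trace of its covariance matrix. Choose finitely supported laws $\alpha_N$ on $C$ that converge weakly to $\alpha$. For large $N$, Theorem 4.1 with the support points as scores gives random probability measures $Q^N$ on $C$.

The space of probability measures on $C$ is compact, so $Q^N$ converges in distribution along a subsequence to some $Q$. The map $H$ is continuous, as is $q\mapsto\int f\,dq$ for continuous $f$. Hence $H(Q)=(1-\rho)H(\alpha)$ almost surely, and for continuous $f$,

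$$
E\int f\,dQ=\int f\,d\alpha,\qquad \operatorname{Var}\int f\,dQ=\rho\operatorname{Var}_\alpha f .
$$

Put $Z=Q$ and, given $Z$, draw $X$ from $Q$. Then $X$ has law $\alpha$, and the conditional law of $Z$ given $X$ is the required mechanism. The variance identity extends to $L^2(\alpha)$ because continuous functions are dense and conditional expectation is a contraction. ∎

### C. Proof of Theorem 4.2

Put $u=-\log(1-\rho)$. Assume at first that the entries of $\alpha$ are distinct.

*The posterior values.* Consider the differential equation

$$
\dot y_a=\sum_{c\ne a}\frac{y_ay_c}{y_a-y_c},\qquad y(0)=\alpha, \tag{6.4}
$$

on the open set of vectors with positive, distinct entries. Let $y_{-ac}$ denote $y$ with the entries $a$ and $c$ removed. For $r\ge2$ we have $(\partial_a-\partial_c)S_r=-(y_a-y_c)S_{r-2}(y_{-ac})$. Therefore

$$
\frac{d}{dt}S_r(y)=-\sum_{a<c}y_ay_c\,S_{r-2}(y_{-ac})=-\binom r2S_r(y), \tag{6.5}
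$$

while $S_1(y)=1$ for all $t$. The case $r=k$ shows that the entries stay bounded away from zero on bounded time intervals.

To exclude collisions, put $\xi_a=\log y_a$ and

$$
V=\sum_{a<c}\log\big|\sinh\{(\xi_a-\xi_c)/2\}\big|.
$$

Equation (6.4) says that $\dot\xi_a=\partial V/\partial\xi_a-(k-1)/2$. The partial derivatives of $V$ sum to zero, so $\dot V=\|\nabla V\|^2\ge0$. A collision in finite time would force $V\to-\infty$. The solution thus exists for all $t\ge0$. By (6.5), the entries of $y(u)$ are the roots in the theorem.

*The random ranking.* At time zero, category $i$ holds the value $y_i$. Thereafter the holders of $y_a(t)$ and $y_c(t)$ exchange their values at rate $y_ay_c/(y_a-y_c)^2$. These rates are bounded on $[0,u]$. Let $Q_i(t)$ be the value held by category $i$. The generator of $Q(t)$ is

$$
\mathcal Lf(q)=\sum_{i<j}q_iq_j\left[\frac{(\partial_i-\partial_j)f(q)}{q_i-q_j}+\frac{f(q^{ij})-f(q)}{(q_i-q_j)^2}\right],
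$$

where $q^{ij}$ is $q$ with the entries $i$ and $j$ interchanged.

The bracket vanishes when $f$ is affine in $(q_i,q_j)$, and it equals $-1$ for $f=q_iq_j$. Thus $\mathcal Lq_i=0$, and $\mathcal L(q_iq_j)=-q_iq_j$ for $i\ne j$. It follows that

$$
EQ(u)=\alpha,\qquad EQ_i(u)Q_j(u)=e^{-u}\alpha_i\alpha_j\quad(i\ne j).
$$

So $Q=Q(u)$ defines a $\rho$-balanced design. The quantity $1-\|Q\|^2$ is constant, and hence equals its mean $(1-\rho)(1-\|\alpha\|^2)$.

*The largest value.* Put $x(t)=(\alpha_{\max}+u)e^{t/u}$. As long as $x>\max_a y_a$, define

$$
G=\sum_a\frac{y_a}{x-y_a},\qquad A=\sum_a\frac{y_a}{(x-y_a)^2}.
$$

Pairing the terms of (6.4) gives

$$
\sum_a\frac{\dot y_a}{(x-y_a)^2}=\sum_{a\ne c}\frac{y_ay_c}{(x-y_a)^2(x-y_c)}\le AG .
$$

Consequently $\dot G\le xA(G-1/u)$. Since $G(0)\le1/u$, Gronwall's inequality keeps $G\le1/u$. No $y_a$ can then reach $x$, because that would make $G$ infinite. Hence

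$$
\max_ay_a(u)\le e(\alpha_{\max}+u)\le-e\log\{(1-\alpha_{\max})(1-\rho)\}=-e\log(1-b).
$$

For $b\le1/4$ the last expression is at most $eb/(1-b)\le4b$. For $b>1/4$ we have $1\le4b$.

If $\alpha$ has ties, approximate it by positive probability vectors without ties. The root vectors and the distributions on permutations converge along a subsequence, and all the conclusions pass to the limit.

Finally, suppose that $\operatorname{Cov}(Q)\succeq\rho\Sigma_\alpha$, and take $i$ with $\alpha_i=\alpha_{\max}$. Then $EQ_i^2\ge b\alpha_i=b\,EQ_i$, so $Q_i\ge b$ for some response. ∎

### D. Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* By (4.1), $E(Q\mid X=c_i)=E(Q_iQ)/\alpha_i$. Balance is therefore equivalent to

$$
E(Q\mid X=c_i)=(1-\rho)\alpha+\rho\delta_i\qquad\text{for all }i. \tag{6.6}
$$

This proves unbiasedness. The covariance formula follows from $\operatorname{Cov}_\alpha(Q)=\rho\Sigma_\alpha$.

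For (4.4), translate the scores so that $\mu(\alpha)=0$. As $H(Q)=h$, we have $\|\mu(Q)\|^2=\sum_iQ_i\|s_i\|^2-h$. By (6.6),

$$
E_\pi\|\mu(Q)\|^2=(1-\rho)H(\alpha)+\rho\sum_i\pi_i\|s_i\|^2-h=\rho\{H(\pi)+\|\mu(\pi)\|^2\}.
$$

The estimator $\hat\mu$ is the average of $n$ independent copies of $\mu(Q)/\rho$, which has mean $\mu(\pi)$. This gives (4.4).

Part (b) follows from Theorem 3.1(a), Theorem 4.1 and (4.4) at $\pi=\alpha$.

The lower bound in (c) is Theorem 3.1(b). For the upper bound, take $h'\in(h,H(\alpha))$ and use the design for $(\alpha,h')$. By (2.2), with weights $\pi_i/\alpha_i$, it is $h$-diverse throughout $U_r$ for small $r$. By (4.4), its maximum normalized risk on $U_r$ does not depend on $n$ and tends to $R(\alpha,h')$ as $r\to0$. Now let $h'\downarrow h$.

Both lower bounds require only average diversity, which proves the last assertion. ∎

*Proof of Theorem 4.4.* Put $n_0=\lceil n^{9/10}\rceil$ and $\varepsilon=n^{-1/20}$. Each of the first $n_0$ respondents reports the true category with probability $\varepsilon$, and otherwise reports a uniformly chosen category. Let $F_i$ be the resulting relative frequencies, and put

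$$
\tilde\alpha_i=\frac{F_i-(1-\varepsilon)/k}{\varepsilon}.
$$

These numbers sum to one. By Hoeffding's inequality, the event $\mathcal E=\{\max_i|\tilde\alpha_i-\pi_i|\le\varepsilon^2\}$ satisfies

$$
P_\pi(\mathcal E^c)\le2k\exp(-2n_0\varepsilon^6)\le2k\exp(-2n^{3/5}). \tag{6.7}
$$

If $\tilde\alpha$ is positive and $H(\tilde\alpha)>h+\varepsilon$, give the remaining respondents the design of Theorem 4.1 for the prior $\tilde\alpha$ and the level $h+\varepsilon$. Compute (4.3) from their responses and project $\hat\mu$ onto the convex hull of the scores. Otherwise, stop and output $s_1$.

All the following statements hold uniformly on the given compact set, for large $n$. By (2.1), a respondent's posterior given the transcript depends only on that respondent's design and response. Likelihood ratios in the first stage are $1+O(\varepsilon)$. By (2.2), each first-stage posterior has diversity at least $H(\pi)/\{1+O(\varepsilon)\}\ge h$.

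On $\mathcal E$ the second stage is carried out, and $\pi_i/\tilde\alpha_i=1+O(\varepsilon^2)$. Each second-stage posterior then has diversity at least $(h+\varepsilon)/\{1+O(\varepsilon^2)\}\ge h$. Together with (6.7), this proves the privacy statement.

Projection does not increase the loss. Conditionally on any first-stage outcome in $\mathcal E$, (4.4) bounds the normalized risk by

$$
\frac n{n-n_0}\{R(\pi,h)+o(1)\}.
$$

The loss is bounded, so by (6.7) the event $\mathcal E^c$ contributes $o(1)$. ∎

### E. Proof of Theorem 4.5

Put $h=1-1/l$ and define $\rho$ by (3.1). We have $\|q\|^2\le\max_iq_i$, with equality exactly when $q$ is uniform on its support. The design is therefore $h$-diverse on average, and Theorem 3.1(a) gives the bound. Since $\rho/(1-\rho)=(1-l\|\alpha\|^2)/(l-1)$, condition (4.5) is equivalent to

$$
(1-\rho)(\alpha_{\max}-\alpha_{\min})\le\rho . \tag{6.8}
$$

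Suppose that the bound is attained. Equality in (6.2) requires $E\|Q\|^2=1/l$, so every posterior is uniform on its support. It also requires equality in the Cauchy–Schwarz inequality, which gives

$$
\hat\pi-\alpha=\frac{L_0}{n\rho}=\frac{\bar Q-\alpha}{\rho}.
$$

Unbiasedness then implies (6.6), so the design is $\rho$-balanced. A posterior that is uniform on its support satisfies $Q_iQ_j\le Q_i^2$. Taking expectations gives $(1-\rho)\alpha_j\le\rho+(1-\rho)\alpha_i$ for all $i\ne j$, which is (6.8).

Conversely, assume (6.8) and put $a=\alpha_{\max}$. Let the random set $B$ contain each $i$ independently with probability $\alpha_i/a$, and let $1_B$ be its indicator vector. Comparing entries shows that

$$
M:=(1-\rho)\alpha\alpha'+\rho\operatorname{diag}(\alpha)
=(1-\rho)a^2E(1_B1_B')+\sum_i\alpha_i\{\rho-(1-\rho)(a-\alpha_i)\}\,\delta_i\delta_i' .
$$

By (6.8), $M=\sum_Cw_C1_C1_C'$ with $w_C\ge0$, where $C$ runs over the nonempty sets of categories.

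Let $Q=1_C/|C|$ with probability $w_C|C|^2$. These probabilities sum to $1'M1=1$. Also $EQQ'=M$ and $EQ=M1=\alpha$. The resulting design is $\rho$-balanced, and

$$
E\max_iQ_i=E\|Q\|^2=\operatorname{tr}M=1/l .
$$

By (6.6), the estimator (4.3) is unbiased. Its covariance matrix at $\alpha$ is $\Sigma_\alpha/(n\rho)$, so it attains the bound. ∎
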